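# The regularized feasible directions method with a fixed order need not converge on polynomial problems

Claude

*Autonomous unpublished manuscript*

**Abstract.** Beck and Hallak proved that the accumulation points of their regularized feasible directions method are stationary, whatever the order in which the directions are searched. We ask whether, for semialgebraic data, this can be improved to convergence of the iterates. Let $P$ be a polytope, and let the method search along edge directions. If $P$ is simple and every edge of each two-dimensional face has a parallel edge in that face, then every run on every Cartesian power of $P$ converges, for every semialgebraic objective with a Lipschitz gradient. For every other $P$, we construct a polynomial of degree at most six on $P^7$, a fixed order and a starting point for which the accumulation points fill a circle. The same failure occurs on a box when the objective is a minimum of two cubic polynomials. Finally, drawing the first direction of each cycle at random restores convergence with probability one, on every polytope, for the difference of a semialgebraic function with a Lipschitz gradient and a convex semialgebraic function.

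*Keywords:* Feasible directions; Nonconvex optimization; Convergence of iterates; Łojasiewicz inequality; Belt polytopes

## 1. Introduction

### 1.1. Problem formulation

We study the regularized feasible directions search (RFDS) method of Beck and Hallak [4] on the problem

$$\min\{f(\mathbf x):=h(\mathbf x)-g(\mathbf x):\ \mathbf x\in C\},\tag{P}$$

where $C\subseteq\mathbb R^n$ is a polytope, under the following standing assumptions:

1. $h:\mathbb R^n\to\mathbb R$ is continuously differentiable, and $\nabla h$ is $L$-Lipschitz on $C$;
2. $g:\mathbb R^n\to\mathbb R$ is convex;
3. $h$ and $g$ are semialgebraic.

A cycle of the method performs one regularized line search along each member of a fixed finite set of directions. The first direction is random, and the others come in any order. By [4, Theorem 5.2], all accumulation points are stationary. That theorem holds for every sequence of orders, including a single order repeated forever. Our question is whether its conclusion can be strengthened to convergence of the whole sequence.

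**Literature.** For analytic or semialgebraic objectives, convergence of descent methods is usually derived from the Łojasiewicz inequality [1,2]. When $C$ is a box, $g\equiv0$ and opposite directions are grouped, RFDS is a proximal Gauss–Seidel method, whose iterates converge by a theorem of Attouch, Bolte and Svaiter [2]. Related results cover block updates in varying orders [18], random coordinates [9], and difference-of-convex algorithms in which $g$ is a finite maximum of smooth functions [14]. Randomized block methods with coupling constraints are analyzed under an error bound in [19]. Recent extensions of the feasible directions approach [11,12] obtain almost sure stationarity of accumulation points over general convex sets.

On the negative side, Powell [16] showed that unregularized coordinate minimization can cycle. Bolte and Pauwels [7] showed that its iterates can fail to converge on a smooth convex function, and [5] does the same for the Frank–Wolfe method. The objectives in [5,7] are built by interpolating infinitely many polygons. We are not aware of an earlier polynomial example on which a regularized cyclic search over a polytope fails to converge.

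We show that the answer depends on the geometry of the feasible set. Suppose that $g\equiv0$ and that the method uses the edge directions, which form the smallest direction set allowed in [4]. Then all runs converge, for all $h$ and on all powers of a polytope $P$, **if and only if $P$ is a simple belt polytope** (Theorem 4.2). This class contains boxes and permutohedra, but not the triangle. Outside it, a polynomial of degree at most six on $P^7$ gives a counterexample. The characterization concerns the powers of $P$; we do not classify individual polytopes.

If $g$ may be nonsmooth, convergence can fail even on a box (Theorem 3.2). Both constructions use a fixed order, which is an event of probability zero for the randomized method. This cannot be avoided: with the random first direction, the iterates converge almost surely on every instance of (P) (Theorem 4.3).

**Notation.** Vectors are in boldface, $\|\cdot\|$ is the Euclidean norm, $[l]=\{1,\dots,l\}$ and $[\alpha]_+=\max\{\alpha,0\}$. We write $\delta_C$ for the indicator function of $C$ and $\partial$ for the limiting subdifferential. We identify $\mathbb R^2$ with $\mathbb C$, so that $\langle y,z\rangle=\operatorname{Re}(\bar yz)$ and $\nabla_z\operatorname{Im}(\bar yz)=\mathrm iy$.

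## 2. Mathematical preliminaries: edge directions, belt polytopes and the RFDS method

Passing to the affine hull, we take all polytopes to be full-dimensional. Let $\mathbf a_j^T\mathbf x\le b_j$, $j\in[m]$, be the facet inequalities of $C$, with $\|\mathbf a_j\|=1$. The slacks, the active set and the cone of feasible directions at $\mathbf x\in C$ are

$$\rho_j(\mathbf x)=b_j-\mathbf a_j^T\mathbf x,\qquad I(\mathbf x)=\{j:\rho_j(\mathbf x)=0\},\qquad D_{\mathbf x}=\{\mathbf d:\mathbf a_j^T\mathbf d\le0,\ j\in I(\mathbf x)\}.$$

**Definition 2.1** *(Complete set [4]).* A finite set $V$ of unit vectors is **complete** for $C$ if $V\cap D_{\mathbf x}$ positively spans $D_{\mathbf x}$ for every $\mathbf x\in C$.

Let $E(C)$ be the set of unit vectors parallel to edges of $C$. Every complete set contains $E(C)$, because the edges at a vertex generate the extreme rays of its cone. The set $E(C)$ is itself complete, because the cone at a relative interior point of a face is the cone at one of its vertices plus the subspace parallel to the face.

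Fix $\gamma>0$, $r\in(0,\infty]$ and a complete set $V$ with $s$ elements. Cycle $k$ of RFDS lists $V$ as $\mathbf v_1,\dots,\mathbf v_s$, puts $\mathbf y_0=\mathbf x^k$, and computes $\mathbf y_i=\mathbf y_{i-1}+q_i\mathbf v_i$ with

$$q_i\in\operatorname*{argmin}_{t\in[0,r]}\Big\{f(\mathbf y_{i-1}+t\mathbf v_i)+\frac\gamma2t^2:\ \mathbf y_{i-1}+t\mathbf v_i\in C\Big\}.$$

It ends with $\mathbf x^{k+1}=\mathbf y_s$. A **run** is any sequence $\{\mathbf x^k\}$ obtained in this way. It has a **fixed order** if all cycles use the same list. No step increases $f$, so $f^*=\lim_kf(\mathbf x^k)$ exists. As in [4, Lemma 5.1],

$$d_k:=f(\mathbf x^k)-f(\mathbf x^{k+1})\ge\frac\gamma2\sum_{i=1}^sq_i^2,\qquad d_k\to0.\tag{2.1}$$

**Definition 2.2** *(Simple belt polytope).* A polytope of dimension $n$ is **simple** if each vertex lies on exactly $n$ facets. It is a **belt polytope** if, in every two-dimensional face, each edge is parallel to another edge of that face.

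**Example 2.1.** Boxes, centrally symmetric polygons and permutohedra are simple belt polytopes, and the class is closed under Cartesian products. Simplices of dimension at least two are simple but are not belt polytopes. The rhombic dodecahedron is a belt polytope that is not simple.

The following property belongs to the classical theory of belt polytopes (cf. [8,10]). We include a proof.

**Lemma 2.1.** *If $P$ is a belt polytope, $\mathbf x\in P$ and $\mathbf v\in E(P)$, then $\mathbf v\in D_{\mathbf x}$ or $-\mathbf v\in D_{\mathbf x}$.*

**Proof.** Let $\pi$ be the orthogonal projection along $\mathbf v$, and let $\lambda(\mathbf p)$ be the length of $P\cap\pi^{-1}(\mathbf p)$. We must show that $\lambda>0$ on $\pi(P)$. An edge parallel to $\mathbf v$ projects to a vertex of $\pi(P)$ at which $\lambda>0$.

Let $\mathbf p,\mathbf p'$ be adjacent vertices of $\pi(P)$ with $\lambda(\mathbf p)>0$. The preimage of $[\mathbf p,\mathbf p']$ in $P$ is a two-dimensional face, and the fiber over $\mathbf p$ is one of its edges. The parallel edge must be the fiber over $\mathbf p'$, so $\lambda(\mathbf p')>0$. Since the graph of $\pi(P)$ is connected, $\lambda$ is positive at all vertices. Being concave, it is positive everywhere. □

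We also use two standard tools.

**Lemma 2.2.** *Let $V$ be complete for $C$. There are $\bar\rho>0$ and $H,\Gamma\ge1$ such that, for every $\mathbf x\in C$:*

*(a) if $\rho\le\bar\rho$ and $\rho_j(\mathbf x)\le\rho$ for all $j\in J$, then some $\bar{\mathbf x}\in C$ has $J\subseteq I(\bar{\mathbf x})$ and $\|\bar{\mathbf x}-\mathbf x\|\le H\rho$;*

*(b) each $\mathbf d\in D_{\mathbf x}$ is a nonnegative combination of $V\cap D_{\mathbf x}$ whose coefficients sum to at most $\Gamma\|\mathbf d\|$.*

**Proof.** If the facets in $J$ have no common point, then $\max_{j\in J}\rho_j$ has a positive minimum on $C$. Take $\bar\rho$ below all these minima. For the remaining sets $J$, part (a) is Hoffman's bound [13]. For (b), Carathéodory's theorem gives a combination of linearly independent vectors, and $V$ has finitely many subsets. □

**Theorem 2.1** *(Łojasiewicz inequality [6, Section 4]). Let $\Phi$ be proper, lower semicontinuous and semialgebraic, let $\Omega$ be bounded, and let $\phi^*\in\mathbb R$. There are $c,\eta>0$ and $\theta\in[0,1)$ such that*

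$$\operatorname{dist}(\mathbf 0,\partial\Phi(\mathbf w))\ge c\,(\Phi(\mathbf w)-\phi^*)^\theta\qquad\text{whenever }\mathbf w\in\Omega,\ \ 0<\Phi(\mathbf w)-\phi^*<\eta.$$

Taking $\eta\le1$, we may always increase $\theta$ so that $\theta\in(1/2,1)$.

## 3. Nonconvergent runs

### 3.1. Shuttles

Our first construction keeps the iterate near a vertex and moves it back and forth between two edges. Each steep descent direction is searched at a moment when the constraints block it, or almost block it.

**Definition 3.1** *(Shuttle).* Let $P$ have a vertex at the origin, with cone $K=D_{\mathbf 0}$, and let $V=-V$ be complete for $P$. A **shuttle** consists of generators $\mathbf u_-,\mathbf u_+$ of distinct extreme rays of $K$, a linear functional $\ell$ with $\ell(\mathbf u_\pm)=1$, linearly independent vectors $\mathbf w_1,\dots,\mathbf w_p\in V\cap\ker\ell$, and numbers $\beta_1,\dots,\beta_p>0$, such that

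- **(S1)** $\mathbf u_-+\sum_{i\le l}\beta_i\mathbf w_i$ belongs to $K$ for every $l\in[p]$, and equals $\mathbf u_+$ for $l=p$;
- **(S2)** no $\mathbf v\in V$ with $\ell(\mathbf v)<0$ is a feasible direction of $K$ at both $\mathbf u_-$ and $\mathbf u_+$.

**Example 3.1** *(Triangle).* For $P=\operatorname{conv}\{\mathbf 0,\mathbf e_1,\mathbf e_2\}$, take $\mathbf u_-=\mathbf e_1$, $\mathbf u_+=\mathbf e_2$, $\ell(\mathbf x)=x_1+x_2$ and $\beta_1\mathbf w_1=\mathbf e_2-\mathbf e_1$.

**Lemma 3.1.** *If $P$ is not a simple belt polytope, then a translate of $P$ has a shuttle for $V=E(P)$. If $P$ is not a belt polytope, $\ell$ can be taken positive on $K\setminus\{\mathbf 0\}$.*

**Proof.** Suppose first that an edge of a two-dimensional face $F$, with direction $\mathbf w$, has no parallel edge in $F$. The opposite supporting line of $F$ then touches it at a single vertex, which we move to the origin. Choose a linear functional $\ell_0$ that vanishes on $\mathbf w$ and is positive on $F\setminus\{\mathbf 0\}$. Let $\mathbf u_\pm$ generate the two edges of $F$ at the origin, with $\ell_0(\mathbf u_\pm)=1$. Then $\mathbf u_+-\mathbf u_-$ is parallel to $\mathbf w$, which gives (S1) with $p=1$.

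Let $e$ be a linear functional that is nonnegative on $P$ and vanishes there exactly on $F$. Put $\ell=\ell_0+\lambda e$, with $\lambda$ so large that $\ell(\mathbf v)>0$ for all $\mathbf v\in V$ with $e(\mathbf v)>0$. Then $\ell$ is positive on every extreme ray of $K$. If $\mathbf v\in V$ is feasible at both $\mathbf u_\pm$, then $e(\mathbf v)\ge0$. When $e(\mathbf v)=0$, the direction is feasible at both points for the planar cone generated by $\mathbf u_\pm$, so it belongs to that cone. In either case $\ell(\mathbf v)\ge0$, which proves (S2).

Now suppose that $P$ is a belt polytope of dimension $n$ that is not simple. Move to the origin a vertex whose cone $K$ has more than $n$ extreme rays. Choose $n$ facets of $K$ with linearly independent normals. Each extreme ray lies outside one of them, so some facet misses two extreme rays. Let $\ell\ge0$ define this facet, and let $\mathbf u_\pm$ generate the two rays, with $\ell(\mathbf u_\pm)=1$.

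The extreme rays in the facet contain a basis of $\ker\ell$. Expanding in this basis, we can write $\mathbf u_+-\mathbf u_-=\sum_{i\le p}\beta_i\mathbf w_i$ with $\beta_i>0$, where $\mathbf w_i\in K$ for $i\le p'$ and $-\mathbf w_i\in K$ for $i>p'$. The point in (S1) clearly lies in $K$ for $l\le p'$. For $l>p'$ it equals $\mathbf u_+-\sum_{i>l}\beta_i\mathbf w_i\in K$.

Finally, let $\mathbf v\in V$ satisfy $\ell(\mathbf v)<0$. Then $\mathbf v\notin K$, so $-\mathbf v\in K$ by Lemma 2.1. If $\mathbf u_++t\mathbf v\in K$ for some $t>0$, extremality forces $-\mathbf v$ to be parallel to $\mathbf u_+$. The same holds for $\mathbf u_-$, and (S2) follows. □

### 3.2. A planar recursion

The shuttle will be driven by two points that take turns overtaking each other along the unit circle. Define

$$G(\zeta)=\big(2\mathrm i-14(|\zeta|^2-1)\big)\zeta .$$

Call $(a,b,Q)\in\mathbb C^3$ **admissible at level** $T>0$ if

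$$\operatorname{Im}(\bar ab)=T,\qquad \operatorname{Re}(\bar ab)>0,\qquad |Q-TG(a)|\le T^2/2,$$

$$\big||a|^2-1\big|\le T,\qquad \big||b|^2-1\big|\le T-10T^2 .$$

In this subsection and the next, the constants in $O(\cdot)$ are absolute.

**Lemma 3.2.** *There is an absolute constant $c_0>0$ such that the following holds for all sufficiently small $T$. Let $(a,b,Q)$ be admissible at level $T$, let $|a'-a-(1-3T)Q|\le T^2/2$, and put*

$$T'=\operatorname{Im}(\bar ba'),\qquad Q'=\frac{T'+T}2\,G(b)+\frac{T'-T}2\,G(a').$$

*Then $(b,a',Q')$ is admissible at level $T'$, and*

$$T-10T^2\le T'\le T-2T^2,\qquad |Q'-Q|\le c_0T^2.\tag{3.1}$$

**Proof.** Write $\delta=|a|^2-1$ and $\bar ba=R-\mathrm iT$. Since $R^2=|a|^2|b|^2-T^2$ and $R>0$, we have $|R-1|\le T+O(T^2)$ and $b=a+O(T)$. Moreover,

$$a'=a\big(1-14T\delta+\mathrm i(2T-6T^2)\big)+\nu+O(T^3),\qquad |\nu|\le T^2 .$$

It follows that

$$T'=T-6T^2+2T(R-1)+\operatorname{Im}(\bar b\nu)+O(T^3).$$

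Thus $|T'-T+6T^2|\le4T^2$, which is the first part of (3.1). In particular $||b|^2-1|\le T'$. Also $\operatorname{Re}(\bar ba')=1+O(T)>0$. Next,

$$|a'|^2-1=(1-28T)\delta+4T^2+2\langle a,\nu\rangle+O(T^3),$$

so $||a'|^2-1|\le T-21T^2\le T'-10T'^2$. Finally,

$$Q'-T'G(b)=\tfrac12(T-T')\big(G(b)-G(a')\big)=O(T^3).$$

This completes the proof of admissibility. Together with $T'G(b)-TG(a)=O(T^2)$, it gives the second part of (3.1). □

### 3.3. A polynomial objective

**Theorem 3.1** *(A circle of accumulation points). Suppose that $(P,V)$ has a shuttle. Equip $C=P^3\times[-2,2]^4$ with the directions $V$ in each copy of $P$ and the signed coordinate directions in the cube. For every $\gamma>0$ and $r\in(0,\infty]$, there are a polynomial $h$ of degree at most six and a fixed-order run for $f=h$ whose set of accumulation points is*

$$\{(\mathbf 0,\mathbf 0,\mathbf 0,\zeta,\zeta):\ \zeta\in\mathbb C,\ |\zeta|=1\}.$$

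**Proof.** By scaling the objective, we may assume $\gamma=1$.

*The objective.* The vectors $\mathbf w_1,\dots,\mathbf w_p,\mathbf u_-+\mathbf u_+$ are linearly independent. Hence there is a linear functional $\xi$ with $\xi(\mathbf w_i)=\beta_i$ and $\xi(\mathbf u_-+\mathbf u_+)=0$. It satisfies

$$\xi(\mathbf u_\pm)=\pm\kappa,\qquad \kappa=\tfrac12\textstyle\sum_i\beta_i^2 .$$

Replacing $(\mathbf u_\pm,\beta_i,\ell)$ by $(\lambda\mathbf u_\pm,\lambda\beta_i,\ell/\lambda)$ preserves the shuttle. We may therefore prescribe $\kappa\in(0,1]$, which will be a small absolute constant.

Let $\omega=e^{2\pi\mathrm i/3}$ and $\varepsilon=\min\{1/10,1/(2c_0)\}$. For a point $(\mathbf x_1,\mathbf x_2,\mathbf x_3,y,z)$ with $y,z\in\mathbb C$, define

$$t_j=\ell(\mathbf x_j),\qquad T=\sum_{j=1}^3t_j,\qquad Q=\frac2{3\varepsilon}\sum_{j=1}^3t_j\omega^j .$$

These relations invert to

$$t_j=T/3+\varepsilon\langle\omega^j,Q\rangle.\tag{3.2}$$

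Define also

$$S=\operatorname{Im}(\bar yz),\qquad M=\frac{S+T}2\,G(y)+\frac{S-T}2\,G(z),\qquad \sigma_j=S/3+\varepsilon\langle\omega^j,M\rangle .$$

With $\mu=1+\kappa(1/6+3\varepsilon^2)$, the objective is

$$h=NT-\mu(1-3T)\langle Q,y+z\rangle-\sum_{j=1}^3\sigma_j\,\xi(\mathbf x_j).\tag{3.3}$$

Its degree is at most six. Once $\kappa$ is fixed, we take $N$ so large that the following holds throughout $C$: along any $\mathbf v\in V$ with $\ell(\mathbf v)\ne0$, in any copy of $P$, the derivative of $h$ has the sign of $\ell(\mathbf v)$ and absolute value at least one.

The initial value of $T$ is chosen last. It is small enough that Lemma 3.2 applies, all steps below are shorter than $\min\{1,r\}$, and each $\mathbf x_j$ stays in a neighborhood of the origin in which $P$ and $K$ coincide.

*The first half of a cycle.* Suppose that

$$\mathbf x_j=t_j\mathbf u_-\ \ (j\in[3]),\qquad (a,b,Q):=(z,y,Q)\ \text{ is admissible at level }T.\tag{3.4}$$

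Then $|Q|\le3T$, so $t_j>0$ by (3.2). We perform three stages.

*Stage 1: search the four signed coordinate directions of $z$.* The last term of (3.3), including its sign, equals

$$\kappa\sum_jt_j\sigma_j=\kappa\Big(\frac{TS}3+\frac32\varepsilon^2\langle Q,M\rangle\Big).$$

On the whole square we have $\nabla_zh=O(T)$. Hence the four steps have length $O(T)$, and $z$ stays within $O(T)$ of $a$, in the interior of the square. At such points $S=O(T)$, both $G(y)$ and $G(z)$ equal $2\mathrm ia+O(T)$, and $Q=2\mathrm iTa+O(T^2)$. Therefore

$$\nabla_z\langle Q,M\rangle=\tfrac12\langle Q,G(y)+G(z)\rangle\,\mathrm iy+O(T^2)=4T\mathrm ia+O(T^2).$$

By the choice of $\mu$,

$$\nabla_zh=-\mu(1-3T)Q+\kappa\big(\tfrac13+6\varepsilon^2\big)T\mathrm ia+O(\kappa T^2)=-(1-3T)Q+O(\kappa T^2).$$

The step along $v\in\{\pm1,\pm\mathrm i\}$ equals $[-\langle\nabla_zh,v\rangle]_+$, with the gradient evaluated at the end of the step. Adding the four steps, the new value of $z$ is

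$$a'=a+(1-3T)Q+O(\kappa T^2).$$

Fix $\kappa$ so that this error is at most $T^2/2$. In the notation of Lemma 3.2, we now have $S=T'$ and $M=Q'$. Thus $\sigma_j$ has the value $t_j':=T'/3+\varepsilon\langle\omega^j,Q'\rangle$. By (3.1), (3.2) and the choice of $\varepsilon$,

$$0<t_j'<t_j .$$

*Stage 2: in each copy of $P$, search $\mathbf w_1,\dots,\mathbf w_p$.* These directions change neither $t_1,t_2,t_3$ nor $\sigma_1,\sigma_2,\sigma_3$. In copy $j$, the objective is affine along $\mathbf w_i$ with slope $-t_j'\beta_i$, so the unconstrained regularized step is $t_j'\beta_i$. The resulting points

$$(t_j-t_j')\mathbf u_-+t_j'\Big(\mathbf u_-+\sum_{i\le l}\beta_i\mathbf w_i\Big)$$

are feasible by (S1). The stage therefore ends with $\mathbf x_j=(t_j-t_j')\mathbf u_-+t_j'\mathbf u_+$ for all $j$.

*Stage 3: in each copy of $P$, search $-\mathbf u_-/\|\mathbf u_-\|$.* Since $\mathbf u_+$ generates an extreme ray, the longest feasible step ends at $t_j'\mathbf u_+$. This step is shorter than one, and the slope of $h$ is at most $-1$. The whole step is therefore taken.

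After these stages, $\mathbf x_j=t_j'\mathbf u_+$. The quantities $T,Q$ have become $T',Q'$, and $(y,z,Q')$ is admissible at level $T'$.

*The second half.* Exchanging $y$ and $z$ changes the signs of $S$, $M$ and all $\sigma_j$. Thus (3.3) is invariant under exchanging $y$ with $z$ and replacing $\xi$ by $-\xi$. We apply the same argument to the reversed shuttle, searching the directions of $y$, then $-\mathbf w_p,\dots,-\mathbf w_1$, and then $-\mathbf u_+/\|\mathbf u_+\|$. This restores (3.4) at the next level.

*The remaining directions.* In each copy of $P$, every $\mathbf v\in V$ not yet used is inserted at a place where its step is zero.

- If $\ell(\mathbf v)>0$, any place will do.
- If $\ell(\mathbf v)<0$, then by (S2) it is infeasible at the end of one of the two halves. Put it there.
- If $\ell(\mathbf v)=0$, then $h$ is affine along $\mathbf v$ with slope $-\sigma_j\xi(\mathbf v)$. Just after Stage 1, $\sigma_j$ is positive in the first half and negative in the second. Put $\mathbf v$ at one of these two places where the slope is nonnegative.

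These choices do not depend on the cycle, so they define a fixed order.

*The accumulation points.* Start from $z=1$, $y=\sqrt{1-T_0^2}+\mathrm iT_0$ and $\mathbf x_j=t_j\mathbf u_-$, where $t_j$ is given by (3.2) with $T=T_0$ and $Q=2\mathrm iT_0$. Then (3.4) holds. By (3.1), the level after $l$ half-cycles satisfies $T_l=\Theta(1/l)$, so $\mathbf x_j\to\mathbf 0$.

Let $\zeta_0=z,\zeta_1=y,\zeta_2,\dots$ be the successive values of the two planar variables. By admissibility, $|\zeta_l|\to1$, and the angle from $\zeta_l$ to $\zeta_{l+1}$ is $T_l+O(T_l^2)$. These angles tend to zero and have an infinite sum. The claim follows. □

**Remark 3.1** *(Sharp minima).* Suppose that $\ell>0$ on $K\setminus\{\mathbf 0\}$, as for the triangle, where $C\subseteq\mathbb R^{10}$. The polynomial $h-NT$ vanishes when all $\mathbf x_j=\mathbf 0$. For large $N$ we therefore have $T\le h\le2NT$ on $C$, and the derivative of $h$ along $-(\mathbf x_1,\mathbf x_2,\mathbf x_3,0,0)$ is at most $-\|(\mathbf x_1,\mathbf x_2,\mathbf x_3)\|$. Thus all stationary points are global minimizers, and the Łojasiewicz inequality holds with exponent zero. Nevertheless the run does not converge, and $h(\mathbf x^k)=\Theta(1/k)$.

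**Remark 3.2** *(Redundant directions).* The unit square has the shuttle of Example 3.1 once $\pm(\mathbf e_2-\mathbf e_1)/\sqrt2$ are added to its edge directions. Hence adding three pairs of directions to coordinate search on a box in $\mathbb R^{10}$ can destroy convergence.

### 3.4. A nonsmooth objective on a box

A concave kink can hide a descent direction in the same way as a constraint.

**Theorem 3.2.** *For every $\gamma>0$ and $r\in(0,\infty]$, there is an instance of (P) in which $C\subseteq\mathbb R^8$ is a box, $f$ is the minimum of two cubic polynomials, and a fixed-order run with $V=E(C)$ has a circle of global minimizers as its set of accumulation points.*

**Proof.** Again let $\gamma=1$. Take $C=[0,1/20]^4\times[-2,2]^4$, with variables $x_1,\dots,x_4$ and $y,z\in\mathbb C$. Put $A=x_1+x_3$, $B=x_2+x_4$, and

$$p_1=1-B+30AB-2\operatorname{Im}(\bar yz)+80|y-z|^2,$$

$$p_2=1-A+30AB-2\operatorname{Im}(\bar zy)+80|y-z|^2 .$$

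Let $f=\min\{f_1,f_2\}$, where $f_1=Ap_1$ and $f_2=Bp_2$. This has the form (P), with $h=\Lambda(\|\cdot\|^2+\|\cdot\|^4)$ and $g=\max\{h-f_1,h-f_2\}$ for large $\Lambda$. Since $|\operatorname{Im}(\bar yz)|\le|y||y-z|$, we have $p_1,p_2\ge0.8$ on $C$. In particular $f\ge0$.

Let $t_{l+1}=t_l-30t_l^2$, with $t_0>0$ small. Then $t_l=\Theta(1/l)$ and $\sum_lt_l^2=t_0/30$. Coordinate indices are read modulo four. Start from $x_4=t_0$, $x_1=t_1$, $x_2=x_3=0$ and $y=z=1$. Phase $l=1,2,\dots$ consists of the following searches:

1. the direction $\mathbf e_{l+1}$;
2. the four directions of $z$ if $l\equiv1\pmod 4$, those of $y$ if $l\equiv2\pmod 4$, and none otherwise;
3. the direction $-\mathbf e_{l-1}$.

Four consecutive phases form a cycle. We claim that the first search raises $x_{l+1}$ from $0$ to $t_{l+1}$, and the last lowers $x_{l-1}$ from $t_{l-1}$ to $0$. We also claim that the successive planar values satisfy

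$$\zeta_{k+1}-\zeta_{k-1}=\tau_k\big(2\mathrm i\zeta_k-160(\zeta_{k+1}-\zeta_k)\big),\qquad\zeta_0=\zeta_1=1,\tag{3.5}$$

where $(\tau_1,\tau_2,\dots)=(t_1,t_2,t_5,t_6,\dots)$.

We first analyze (3.5). Write $\zeta_k-\zeta_{k-1}=\tau_k\eta_k\zeta_k$, $\nu=2\mathrm i-\eta_k$ and $\chi=\tau_{k+1}/\tau_k\in[1-90\tau_k,1]$. Substitution gives $\eta_{k+1}=\nu/W$, where

$$W=\chi\big(1+\tau_k(160+\nu)\big)=1+\tau_k(\lambda+\chi\nu),\qquad \lambda=160\chi-\frac{1-\chi}{\tau_k}\ge9 .$$

If $|\eta_k-\mathrm i|\le2$, then $|\nu-\mathrm i|\le2$ and $|\nu|\le3$, so

$$|\nu-\mathrm iW|\le2+\tau_k(\lambda+3)\le2\big(1+\tau_k(\lambda-3)\big)\le2|W| .$$

Since $\eta_1=0$, induction gives $|\eta_k-\mathrm i|\le2$ for all $k$. Consequently

$$\zeta_{k+1}/\zeta_{k-1}=1+2\mathrm i\tau_k+O(\tau_k^2).$$

For small $t_0$, the moduli $|\zeta_k|$ therefore remain in $[0.9,1.1]$ and converge, and $|\zeta_k-\zeta_{k-1}|\le3.3\tau_k$. The arguments tend to infinity with increments tending to zero. The claimed run thus accumulates on a circle in $\{A=B=0\}$.

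It remains to verify the claim. By symmetry, consider an odd phase, and put $t=t_l=A$. Before and after each of its three parts, the claimed points satisfy $B\le3t$, $|y|\le1.1$ and $|y-z|\le3.3t$. Hence $|p_1-1|,|p_2-1|\le13t$ at those points.

Along the first search, $f_2$ increases, and it starts at a value of at least

$$(t+30t^2)(1-13t)>t(1+13t).$$

This exceeds the initial value of $f_1$, so only $f_1$ matters. The slope of $f_1$ is $-t_{l+1}$, which gives the claimed step.

During the planar searches $B\ge2t$, so $f_2\ge1.6t$, and again only $f_1$ matters. As a function of $z$ it is a separable convex quadratic. The four searches therefore perform one proximal step, which is (3.5).

Along the last search, $f_1$ increases, so $f_1\ge t(1-13t)$. The function $f_2$ has slope at most $-0.8$. Its regularized value is thus smallest at the endpoint $x_{l-1}=0$, where it is at most

$$t_{l+1}(1+13t)+2t^2<t(1-13t).$$

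The search ends at that endpoint, as claimed. □

## 4. Convergence analysis

We now show that the constructions of Section 3 cannot be extended to smooth objectives on simple belt polytopes with their edge directions, or to a set of runs of positive probability. In this section, constants in $O(\cdot)$ may depend on the instance and the run, but not on the cycle. Write $e_k=f(\mathbf x^k)-f^*$.

**Lemma 4.1.** *Let $\theta\in(1/2,1)$. If $e_k=O(d_k^{1/(2\theta)})$ along a set of indices of positive lower density, then $\sum_k\|\mathbf x^{k+1}-\mathbf x^k\|<\infty$.*

**Proof.** If some $e_k$ vanishes, the run is eventually constant by (2.1). Otherwise the sequence $e_k^{1-2\theta}$ is nondecreasing, and by convexity

$$e_{k+1}^{1-2\theta}-e_k^{1-2\theta}\ge(2\theta-1)e_k^{-2\theta}d_k .$$

The right-hand side is bounded away from zero on the given set. Hence $e_k=O(k^{-\alpha})$ with $\alpha=1/(2\theta-1)>1$. By the Cauchy–Schwarz inequality,

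$$\sum_{N\le k<2N}\sqrt{d_k}\le\sqrt{Ne_N}=O\big(N^{(1-\alpha)/2}\big).$$

Sum over $N=1,2,4,\dots$ and apply (2.1). □

### 4.1. Arbitrary orders

**Theorem 4.1** *(Simple belt polytopes). Let $C$ be a simple belt polytope, $V=E(C)$ and $g\equiv0$. Then every run has finite length and converges to a stationary point.*

**Proof.** Consider a late cycle with $d_k>0$, and let $\delta=\sqrt{d_k}$. By (2.1), the points $\mathbf y_0,\dots,\mathbf y_s$ lie within $O(\delta)$ of each other, and all steps are shorter than $r$. Let $J=\bigcup_iI(\mathbf y_i)$. Lemma 2.2(a) gives a point $\bar{\mathbf x}\in C$ that lies on all facets in $J$ and satisfies $\|\bar{\mathbf x}-\mathbf y_0\|=O(\delta)$.

Since $C$ is simple, the intersection of these facets is contained in no other facet. Thus

$$D=\{\mathbf d:\mathbf a_j^T\mathbf d\le0,\ j\in J\}$$

is the cone of feasible directions at the relative interior points of that intersection.

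If $\mathbf v_i\in D$, then $\mathbf v_i$ is still feasible at $\mathbf y_i$, so $\langle\nabla h(\mathbf y_i),\mathbf v_i\rangle+\gamma q_i\ge0$. By Lemma 2.2(b), it follows that $\langle\nabla h(\bar{\mathbf x}),\mathbf d\rangle\ge-O(\delta)\|\mathbf d\|$ for all $\mathbf d\in D$. Decomposing $-\nabla h(\bar{\mathbf x})$ into its projections onto $D$ and the polar cone, we obtain

$$\nabla h(\bar{\mathbf x})=-\sum_{j\in J}\mu_j\mathbf a_j+O(\delta),\qquad\mu_j\ge0.\tag{4.1}$$

By Lemma 2.1, each $\mathbf v_i$ lies in $D$ or in $-D$. In a single step, the slacks indexed by $J$ therefore never change in opposite directions. Consequently,

$$\sum_{j\in J}\mu_j\,|\rho_j(\mathbf y_i)-\rho_j(\mathbf y_{i-1})|=\Big|\sum_{j\in J}\mu_j\mathbf a_j^T(\mathbf y_i-\mathbf y_{i-1})\Big|\le|h(\mathbf y_i)-h(\mathbf y_{i-1})|+O(\delta^2)=O(d_k).$$

Each of these slacks vanishes at some point of the cycle, so $\sum_{j\in J}\mu_j\rho_j(\mathbf y_0)=O(d_k)$. Using (4.1) again,

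$$h(\mathbf y_0)-h(\bar{\mathbf x})=\sum_{j\in J}\mu_j\rho_j(\mathbf y_0)+O(\delta^2)=O(d_k).$$

Relation (4.1) also shows that $\operatorname{dist}(\mathbf 0,\partial(h+\delta_C)(\bar{\mathbf x}))=O(\delta)$. Theorem 2.1 then gives $[h(\bar{\mathbf x})-f^*]_+=O(\delta^{1/\theta})$ for some $\theta\in(1/2,1)$. Hence $e_k=O(d_k^{1/(2\theta)})$. The argument also covers $d_k=0$, with $\bar{\mathbf x}=\mathbf y_0$. Lemma 4.1 gives finite length, and the limit is stationary by [4, Theorem 5.2]. □

**Theorem 4.2** *(Characterization). Let $P$ be a polytope, and fix $\gamma>0$ and $r\in(0,\infty]$. For RFDS with edge directions and $g\equiv0$, the following are equivalent.*

*(a) $P$ is a simple belt polytope.*

*(b) For every $N\ge1$ and every $h$ satisfying the standing assumptions on $P^N$, every run on $P^N$ converges.*

*(c) For every polynomial $h$ of degree at most six, every fixed-order run on $P^7$ converges.*

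**Proof.** Powers of a simple belt polytope are simple belt polytopes, so Theorem 4.1 shows that (a) implies (b). Clearly (b) implies (c).

Suppose that (a) fails. Replacing $(C,h,r)$ by $(\lambda C,\lambda^2h(\cdot/\lambda),\lambda r)$ dilates all runs by $\lambda$. We may therefore assume that $P$ has an edge $F$ of length four. Lemma 3.1 and Theorem 3.1 give a polynomial $h$ with a nonconvergent fixed-order run on $P^3\times[-2,2]^4$.

Let $\chi$ be an affine function that maps $F$ isometrically onto $[-2,2]$. Let $e$ be an affine function that is nonnegative on $P$ and vanishes there exactly on $F$. On $P^7$, consider

$$\tilde h(\mathbf x_1,\dots,\mathbf x_7)=h\big(\mathbf x_1,\mathbf x_2,\mathbf x_3,\chi(\mathbf x_4),\dots,\chi(\mathbf x_7)\big)+N'\sum_{j=4}^7e(\mathbf x_j).$$

On the face $P^3\times F^4$, an edge direction of one of the last four factors that is not parallel to $F$ is either infeasible or strictly increases $e$. For large $N'$, all such directions receive step zero. Appending them to the order reproduces the nonconvergent run, so (c) fails. □

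### 4.2. A random first direction

We need to know that a single direction of $V$ captures a fixed fraction of any feasible linear gain. For the elementary vectors of the constraint system, estimates of this kind follow from conformal decompositions, as in [17]. A complete set need not contain those vectors, so we argue differently.

**Lemma 4.2.** *Let $V$ be complete for $C$. There is $c>0$ such that, for all $\mathbf x,\mathbf x'\in C$ and $\mathbf p\in\mathbb R^n$, some $\mathbf v\in V$ and $\tau\in[0,\|\mathbf x'-\mathbf x\|]$ satisfy*

$$\mathbf x+\tau\mathbf v\in C,\qquad\langle\mathbf p,\tau\mathbf v\rangle\ge c\,\langle\mathbf p,\mathbf x'-\mathbf x\rangle .$$

**Proof.** We may assume $\langle\mathbf p,\mathbf x'-\mathbf x\rangle>0$. The function

$$\phi(t)=\max\{\langle\mathbf p,\mathbf z-\mathbf x\rangle:\ \mathbf z\in C,\ \|\mathbf z-\mathbf x\|\le t\}$$

is continuous, concave and nondecreasing, with $\phi(0)=0$. For $\tau_0=\min\{\|\mathbf x'-\mathbf x\|,\bar\rho\}$, concavity gives

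$$\phi(\tau_0)\ge\min\{1,\bar\rho/\operatorname{diam}C\}\,\langle\mathbf p,\mathbf x'-\mathbf x\rangle .$$

Choose $\tau_0>\tau_1>\dots>\tau_{m+1}>0$ with $\phi(\tau_i)=(2H)^{-i}\phi(\tau_0)$. One of the $m+1$ intervals $(\tau_{i+1},\tau_i]$ contains no slack of $\mathbf x$. Denote it by $(\rho,\tau]$. By concavity, $\tau\ge2H\rho$ and $\phi(H\rho)\le\phi(\tau)/2$.

Apply Lemma 2.2(a) to $J=\{j:\rho_j(\mathbf x)\le\rho\}$, obtaining $\bar{\mathbf x}$. All other slacks of $\mathbf x$ exceed $\tau$. Hence $I(\bar{\mathbf x})=J$, and $\mathbf x+\tau\mathbf v\in C$ for every $\mathbf v\in V\cap D_{\bar{\mathbf x}}$.

Let $\mathbf z$ attain $\phi(\tau)$. Then $\mathbf z-\bar{\mathbf x}\in D_{\bar{\mathbf x}}$, $\|\mathbf z-\bar{\mathbf x}\|\le2\tau$, and

$$\langle\mathbf p,\mathbf z-\bar{\mathbf x}\rangle\ge\phi(\tau)-\phi(H\rho)\ge\phi(\tau)/2 .$$

By Lemma 2.2(b), some $\mathbf v\in V\cap D_{\bar{\mathbf x}}$ has $\langle\mathbf p,\tau\mathbf v\rangle\ge\phi(\tau)/(4\Gamma)$. Since $\phi(\tau)\ge(2H)^{-m}\phi(\tau_0)$, the result follows. □

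**Theorem 4.3** *(Almost sure convergence). Consider any instance of (P) and any complete set $V$. Suppose that the iterates are random variables and that, conditionally on the past, the first direction of each cycle is uniform on $V$. Then, with probability one, the run has finite length and converges to a stationary point.*

**Proof.** Among the directions whose regularized search from $\mathbf x^k$ has the lowest optimal value, designate the one of smallest index. Call cycle $k$ *successful* if it starts with that direction. Conditionally on the past, this has probability $1/s$. Almost surely, the successful cycles therefore have density $1/s$. Fix such a run.

In a successful cycle, write $\mathbf x=\mathbf x^k$ and choose $\mathbf u\in\partial g(\mathbf x)$. Put $\mathbf p=\mathbf u-\nabla h(\mathbf x)$, and let $\mathbf x'$ be the projection of $\mathbf x+\mathbf p$ onto $C$. Then

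$$\lambda:=\langle\mathbf p,\mathbf x'-\mathbf x\rangle\ge\|\mathbf x'-\mathbf x\|^2 .$$

Take $\mathbf v,\tau$ from Lemma 4.2, and let $\beta=\min\{1,\,c/(L+\gamma),\,r/\operatorname{diam}C\}$. The descent lemma and the convexity of $g$ give

$$f(\mathbf x+\beta\tau\mathbf v)+\frac\gamma2\beta^2\tau^2\le f(\mathbf x)-\beta c\lambda+\frac{L+\gamma}2\beta^2\lambda\le f(\mathbf x)-\frac{\beta c}2\lambda .$$

Since the cycle is successful, $\lambda=O(d_k)$.

We now use the primal–dual function familiar from the analysis of difference-of-convex algorithms [3,15],

$$\Phi(\mathbf z,\mathbf w)=h(\mathbf z)+\delta_C(\mathbf z)-\langle\mathbf w,\mathbf z\rangle+g^*(\mathbf w),$$

where $g^*$ is the convex conjugate of $g$. It is proper, lower semicontinuous and semialgebraic. We have $\Phi(\mathbf x,\mathbf u)=f(\mathbf x)$, and hence $\Phi(\mathbf x',\mathbf u)=f(\mathbf x)+O(\lambda)$. Moreover, $\mathbf x+\mathbf p-\mathbf x'$ is normal to $C$ at $\mathbf x'$, and $\mathbf x\in\partial g^*(\mathbf u)$. Therefore

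$$\big(\nabla h(\mathbf x')-\nabla h(\mathbf x)+\mathbf x-\mathbf x',\ \ \mathbf x-\mathbf x'\big)\in\partial\Phi(\mathbf x',\mathbf u),$$

and this vector has norm $O(\sqrt\lambda)$.

The pairs $(\mathbf x',\mathbf u)$ lie in a bounded set. By Theorem 2.1, there is $\theta\in(1/2,1)$ such that all late successful cycles satisfy

$$e_k\le[\Phi(\mathbf x',\mathbf u)-f^*]_++O(\lambda)=O\big(d_k^{1/(2\theta)}\big).$$

Lemma 4.1 and [4, Theorem 5.2] complete the proof. □

**Remark 4.1** *(Effect of the first direction).* For the instances of Remark 3.1, the last estimate holds with $\theta=1/2$ and $f^*=0$. Every late successful cycle then removes a fixed fraction of the objective value. On the same polynomial and from the same starting point, the random first direction thus gives geometric decay and a convergent run almost surely, while the fixed order of Theorem 3.1 gives decay $\Theta(1/k)$ and a circle of accumulation points.
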